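\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R_\sigma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Deep neural networks overcome the curse of dimensionality for semilinear heat equations in the $L^\infty$-sense, and logarithmic H\"older continuity of the activation is the sharp threshold}
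\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are known to approximate solutions of semilinear heat equations with Lipschitz nonlinearities without the curse of dimensionality (COD): the number of parameters grows at most polynomially in the dimension and in the reciprocal of the accuracy. The known theorems measure the error in the $L^p$-sense with $p<\infty$ and concern particular activation functions, such as ReLU, leaky ReLU, and softplus. In this article we determine how much regularity of the activation is needed for $p=\infty$. We prove that the COD is overcome uniformly in space and time whenever the activation is non-affine on some interval on which it has bounded variation or modulus of continuity $|\ln h|^{-\gamma}$ for some $\gamma>0$. Our main result is that this threshold is sharp. For every weaker modulus there is a bounded activation, having this modulus locally, for which the statement fails for networks of arbitrary depth and with arbitrary weights. There is even a continuous activation for which the linear heat equation, with an initial value consisting of $d$ neurons, requires width $2^d$ for uniform error $1$, although polynomial width suffices in every $L^p$-sense. Finally, we give a one-dimensional criterion which is necessary and sufficient for an individual continuous activation, and we show that skip connections remove the obstruction for all bounded non-constant continuous activations.
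\end{abstract}

\tableofcontents

\section{Introduction}

Grid-based methods for partial differential equations (PDEs) become unusable in high dimensions, whereas deep learning methods such as \cite{EHJ,SS} perform well in many high-dimensional experiments. A partial explanation is that artificial neural networks (ANNs) can approximate the solutions without the curse of dimensionality (COD). This means that accuracy $\eps$ in dimension $d$ is attained with a number of parameters which is polynomial in $d$ and $1/\eps$.

Such results were first proved for linear equations (see, e.g., Grohs et al.\ \cite{GHJW}). Hutzenthaler et al.\ \cite{HJKN} treat semilinear heat equations with Lipschitz nonlinearities in the $L^2$-sense for the ReLU activation, and Cioica-Licht et al.\ \cite{CHW} treat more general Kolmogorov equations. Our starting point is the work of Ackermann et al.\ \cite{AJKKP}, which covers the $L^p$-sense for all $p<\infty$ and the ReLU, leaky ReLU, and softplus activations. It was extended to space-time regions in \cite{AJKP} and to further equations in \cite{NN}. The general theorem of \cite{AJKKP} assumes that a shallow ANN represents the identity exactly. Mukhammadiev \& Salimova \cite{MS} avoid this assumption, in the $L^2$-sense, by passing to residual networks. Uniform estimates for the linear heat equation are due to Gonon et al.\ \cite{GGJKS}. For general Lipschitz nonlinearities we know of no uniform estimate.

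General activations have been studied extensively outside the PDE context. Leshno et al.\ \cite{LLPS} prove that shallow ANNs are dense for every continuous non-polynomial activation. Kidger \& Lyons \cite{KL} prove density of deep narrow ANNs under a differentiability assumption at one point. Quantitative results are available in Hilbert space norms \cite{SX}, for a class containing the activations in common use \cite{ZLZ}, and for activations definable in o-minimal structures \cite{Kr}. There are also activations which are designed to be exceptionally powerful \cite{MP}, and target functions which are designed to be approximated arbitrarily slowly \cite{Al}.

These works leave open how far the two generalizations in \cite{AJKKP} can be taken. Can one reach $p=\infty$, and does the activation matter at all once it is nonlinear? The contribution of this article is to answer both questions. One can reach $p=\infty$, the activation does matter there, and the dividing line is logarithmic H\"older continuity.

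We first fix some notation. We write $\|\cdot\|$ for the maximum norm of a vector and for the maximal absolute row sum of a matrix. An ANN is a tuple $\Phi=((W_1,B_1),\dots,(W_L,B_L))$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$. Given an activation $\sigma\colon\R\to\R$, which acts on vectors componentwise, its realization and its number of parameters are
\[
(\cR\Phi)(x_0)=W_Lx_{L-1}+B_L
\qquad\text{and}\qquad
\cP(\Phi)=\textstyle\sum_{k=1}^Ll_k(l_{k-1}+1),
\]
where $x_k=\sigma(W_kx_{k-1}+B_k)$ for $1\le k<L$. It has $L-1$ hidden layers, and its \emph{width} is $\max\{0,l_1,\dots,l_{L-1}\}$.

\begin{theorem}\label{thm:upper}
Let $\sigma\colon\R\to\R$, let $I$ be a compact interval on which $\sigma$ does not coincide almost everywhere with an affine function, and assume that $\sigma$ has bounded variation on $I$ or that there exists $\gamma>0$ with
\begin{equation}\label{eq:logH}
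\sup_{y,z\in I,\ 0<|y-z|\le1/2}|\sigma(y)-\sigma(z)|\,\bigl|\ln|y-z|\bigr|^\gamma<\infty .
\end{equation}
Let $T,\kappa\in(0,\infty)$, let $f\colon\R\to\R$ be Lipschitz continuous, and for every $d\in\N$ let $u_d\in C([0,T]\times\R^d,\R)$ be an at most polynomially growing mild solution of
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u_d=\Delta_xu_d+f(u_d),\qquad u_d(0,\cdot)=g_d .
\end{equation}
Assume for all $d\in\N$, $x,y\in\R^d$ that
\begin{equation}\label{eq:data}
|g_d(x)|\le\kappa d^\kappa(1+\|x\|)^\kappa,\qquad
|g_d(x)-g_d(y)|\le\kappa d^\kappa(1+\|x\|+\|y\|)^\kappa\|x-y\|,
\end{equation}
and assume that for all $d\in\N$, $\eps\in(0,1]$ there is an ANN $\mathbf G$ such that for all $x\in\R^d$
\begin{equation}\label{eq:G}
\cP(\mathbf G)\le\kappa d^\kappa\eps^{-\kappa},\qquad
|g_d(x)-(\cR\mathbf G)(x)|\le\eps\kappa d^\kappa(1+\|x\|)^\kappa .
\end{equation}
Then there is $c\in\R$ such that for all $d\in\N$, $\eps\in(0,1]$ some ANN $\mathbf U$ satisfies
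\[
\cP(\mathbf U)\le cd^c\eps^{-c}
\qquad\text{and}\qquad
\sup_{(t,x)\in[0,T]\times[0,1]^d}|u_d(t,x)-(\cR\mathbf U)(t,x)|\le\eps .
\]
\end{theorem}

Mild solutions are recalled in \eqref{eq:mild}; polynomially growing classical solutions are mild. The hypotheses on the data are those of the space-time theorem in \cite{AJKP}. (The terminal time theorem in \cite{AJKKP} does not need the second bound in \eqref{eq:data}.) Nothing is assumed about $\sigma$ outside $I$. Thus Theorem~\ref{thm:upper} covers the usual activations, non-affine polynomials, the Heaviside function, quantized activations, and Weierstrass functions.

We say that $\sigma$ \emph{overcomes the COD uniformly} if the conclusion of Theorem~\ref{thm:upper} holds for all $T,\kappa,f,(u_d)_{d\in\N}$ which satisfy its hypotheses. Our main result shows that the modulus in \eqref{eq:logH} cannot be weakened.

\begin{theorem}\label{thm:lower}
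Let $\omega\colon(0,1]\to(0,\infty)$ be non-decreasing with $\lim_{h\searrow0}\omega(h)|\ln h|^\gamma=\infty$ for every $\gamma>0$. Then there is a bounded non-constant $\sigma\in C(\R,\R)$ with the following properties.
\begin{enumerate}
\item\label{it:mod} For every compact interval $I$ there is $C\in\R$ such that $|\sigma(y)-\sigma(z)|\le C\omega(|y-z|)$ for all $y,z\in I$ with $0<|y-z|\le1$.
\item\label{it:acc} Let $\varphi\colon[0,1]\to\R$ be Lipschitz continuous and not affine, and let $q>0$. For all sufficiently small $\eps>0$, every ANN $\Phi$ with $\sup_{[0,1]}|\varphi-\cR\Phi|\le\eps$ has width at least $\eps^{-q}$. In particular, $\sigma$ does not overcome the COD uniformly.
\item\label{it:dim} Let $T,q>0$ and let $u_d$ be the bounded solution of \eqref{eq:pde} with $f=0$ and $g_d(x)=\sum_{i=1}^d\sigma(x_i)$. For all sufficiently large $d$, every ANN $\Phi$ with $\sup_{[0,1]^d}|u_d(T,\cdot)-\cR\Phi|\le1$ has width at least $d^q$.
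\item\label{it:Lp} For all $d\in\N$, $p\in[1,\infty)$, $\eps\in(0,1]$ and every probability measure $\mu$ on $\R^d$, the same function $u_d(T,\cdot)$ is within $\eps$ in $L^p(\mu)$ of an ANN with one hidden layer of width at most $Cpd^3\eps^{-2}$, where $C$ is an absolute constant.
\end{enumerate}
Moreover, for every $\Gamma\colon\N\to\N$ there is a bounded $\sigma\in C(\R,\R)$ which satisfies item~\ref{it:Lp} and item~\ref{it:dim} with $\Gamma(d)$ in place of $d^q$.
\end{theorem}

These lower bounds restrict neither the depth nor the weights, and they rest on no complexity-theoretic assumption. The activations in Theorem~\ref{thm:lower} are artificial; their purpose is to locate the boundary of Theorem~\ref{thm:upper}. Sharpness refers to the scale of moduli of continuity, and we do not claim that \eqref{eq:logH} is necessary for an individual activation. For individual activations we have the following exact criterion. In its second item, an \emph{ANN with skip connections} is an ANN in which each hidden neuron applies either $\sigma$ or the identity.

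\begin{theorem}\label{thm:criterion}
Let $\sigma\in C(\R,\R)$.
\begin{enumerate}
\item\label{it:iff} The activation $\sigma$ overcomes the COD uniformly if and only if there are $c\in\R$ and a non-affine Lipschitz continuous $\varphi\colon[0,1]\to\R$ such that for every $\eps\in(0,1]$ some ANN $\Phi$ satisfies $\cP(\Phi)\le c\eps^{-c}$ and $\sup_{[0,1]}|\varphi-\cR\Phi|\le\eps$.
\item\label{it:skip} If $\sigma$ is bounded and non-constant, then it overcomes the COD uniformly in the class of ANNs with skip connections.
\end{enumerate}
\end{theorem}

A continuous activation therefore either handles all the equations in Theorem~\ref{thm:upper}, in all dimensions, or it approximates no non-affine Lipschitz function of one variable at an algebraic rate. Item~\ref{it:skip} shows that the activations in Theorem~\ref{thm:lower} lack only the identity, which is the function singled out in the hypotheses of \cite{AJKKP}.

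The proof of Theorem~\ref{thm:upper} uses the multilevel Picard (MLP) approximations of \cite{EHJK,HJKNW}, as in \cite{HJKN,AJKKP}. We average independent copies to obtain a uniform estimate, and we arrange the result as a recursion of logarithmic length which tolerates polynomially small errors in every operation. The operations are obtained from $\sigma$ by mollification and difference quotients, as in \cite{LLPS,KL}, combined with sampling.

The proof of Theorem~\ref{thm:lower} is geometric. We construct a lacunary series $\sigma$ such that, for every compact convex $K\subseteq\R^N$, the image under $\sigma$ of a tiny homothetic copy of $K$ inside $K$ contains a comparatively large homothetic copy of the convex hull of $\sigma(K)$. Affine maps preserve homothety, so this property passes through any number of layers without loss. It forces every ANN to have a definite fraction of its total oscillation on every short interval. The principle that lacunary series are Peano curves, proved by steering partial sums towards a target, goes back to \cite{SZ,KWW}. Here it has to hold for all affine reparametrizations simultaneously, including those which almost coincide.

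Section~\ref{sec:calc} collects the required operations on ANNs. Section~\ref{sec:mlp} contains the uniform estimate for MLP approximations. Theorems~\ref{thm:upper} and~\ref{thm:criterion} are proved in Section~\ref{sec:pde}, and Theorem~\ref{thm:lower} is proved in Section~\ref{sec:low}. Constants denoted by $C$ may change from line to line and never depend on the dimension or the accuracy.

\section{Artificial neural network (ANN) calculus}\label{sec:calc}

\subsection{Sizes and compositions of ANNs}

The \emph{size} of an ANN is $\cS(\Phi)=\max\{L,l_0,\dots,l_L\}$. Since $\cS(\Phi)\le\cP(\Phi)\le2\cS(\Phi)^3$, polynomial bounds for $\cS$ and $\cP$ are equivalent. Affine maps are ANNs without hidden layers, and we often identify an ANN with its realization.

We use two standard operations (see \cite[Section 2]{AJKKP}). ANNs are composed by merging the last affine map of one with the first affine map of the next, so that the numbers of hidden layers add. ANNs with a common input and the same number of layers can be placed side by side. In both cases the size of the result is at most the sum of the sizes. No other operation is used in this section or in Section~\ref{sec:general}. The results there hence also hold, with the same proofs, for ANNs with skip connections.

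\subsection{Parallelizations of ANNs without an exact identity}

\begin{definition}[Efficient activation]\label{def:eff}
We call $\sigma\colon\R\to\R$ \emph{efficient} if there is $C_0\ge1$ such that for every $\delta\in(0,1]$ the following statements hold.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} Some ANN of size at most $(2/\delta)^{C_0}$ is within $\delta$ of $x\mapsto\max\{x,0\}$ on $[-1,1]$.
\item\label{E2} For every integer $H\ge(2/\delta)^{C_0}$, some ANN with exactly $H$ hidden layers and size at most $(2H/\delta)^{C_0}$ is within $\delta$ of $x\mapsto x$ on $[-1,1]$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:calc}
Let $\sigma$ be efficient. Then there is $C$ such that the following holds for all $B\ge1$, $\delta\in(0,1]$.
\begin{enumerate}
\item\label{it:par} Let $\Phi_1,\dots,\Phi_J$ be real-valued ANNs of size at most $s$, with a common input, which are bounded by $B$ on a set $D$. Then some ANN of size at most $(2BJs/\delta)^C$ is within $\delta$ of $(\cR\Phi_1,\dots,\cR\Phi_J)$ on $D$.
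\item\label{it:uni} Let $I\subseteq[-B,B]$ be a compact interval of positive length and let $\varphi\colon I\to[-B,B]$ satisfy $|\varphi(y)-\varphi(z)|\le B|y-z|^{1/2}$ for all $y,z\in I$. Then some ANN of size at most $(2B/\delta)^C$ is within $\delta$ of $\varphi$ on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Let $H_i\le s$ be the number of hidden layers of $\Phi_i$ and let $H=\lceil s+(2B/\delta)^{C_0}\rceil$. Let $\mathbf I_i$ be the ANN from \ref{E2} with accuracy $\delta/B$ and $H-H_i$ hidden layers. The ANNs $B\,\mathbf I_i(\Phi_i/B)$ all have $H$ hidden layers and can be placed side by side. This proves item~\ref{it:par}.

For item~\ref{it:uni}, interpolate $\varphi$ linearly at equidistant points $y_0<\dots<y_m$ which partition $I$, where $m=\lceil8B^3\delta^{-2}\rceil$. The error is at most $B(2B/m)^{1/2}\le\delta/2$. The interpolant has the form
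\[
\textstyle\varphi(y_0)+\sum_{i=0}^{m-1}c_i\max\{(y-y_i)/|I|,0\}\qquad\text{with }|c_i|\le4Bm .
\]
Replace each maximum by the same ANN from \ref{E1}, with accuracy $\delta/(8Bm^2)$.
\end{proof}

\section{Uniform estimates for MLP approximations}\label{sec:mlp}

In this section let $T,L\in(0,\infty)$, let $f\colon\R\to\R$ be $L$-Lipschitz, and let $Z$ be a standard normal vector in $\R^d$. Constants depend only on $T$, $L$, and $f(0)$.

\subsection{Mild solutions and pointwise estimates}

A mild solution of \eqref{eq:pde} with initial value $g$ is a continuous, at most polynomially growing function $u$ on $[0,T]\times\R^d$ with
\begin{equation}\label{eq:mild}
u(t,x)=\E\,g(x+\sqrt{2t}\,Z)+\int_0^t\E f\bigl(u(s,x+\sqrt{2(t-s)}\,Z)\bigr)\,ds .
\end{equation}
It exists and is unique for every continuous, at most polynomially growing $g$ (see \cite[Corollary 3.10]{BGHJ}).

\begin{lemma}\label{lem:stab}
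Mild solutions $u,\tilde u$ with initial values $g,\tilde g$ satisfy
\[
|u(t,x)-\tilde u(t,x)|\le e^{LT}\,\E\bigl[|g-\tilde g|(x+\sqrt{2t}\,Z)\bigr].
\]
In particular, $|g|\le B$ implies $|u|\le e^{LT}(B+T|f(0)|)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By \eqref{eq:mild}, the bounded function $h(s)=\E[|u-\tilde u|(s,x+\sqrt{2(t-s)}\,Z)]$ on $[0,t]$ satisfies $h(s)\le h(0)+L\int_0^sh$. Gronwall's inequality gives the first claim. For the second, compare with $\tilde g=0$, for which $\tilde u$ solves $\tilde u'=f(\tilde u)$.
\end{proof}

Fix an integer $M\ge\max\{8,24LT\}^2$. For bounded continuous $g$ define random fields by $U_0=0$ and, for $n\in\N$,
\begin{equation}\label{eq:mlp}
\begin{split}
U_n(t,x)={}&\frac1{M^n}\sum_{i=1}^{M^n}g(x+\sqrt{2t}\,Z_i)+tf(0)\\
&+\sum_{l=1}^{n-1}\frac t{M^{n-l}}\sum_{i=1}^{M^{n-l}}
\bigl[f(U_l^{l,i})-f(\tilde U_{l-1}^{l,i})\bigr]\Bigl(tr_{l,i},\,x+\sqrt{2t(1-r_{l,i})}\,Z_{l,i}\Bigr).
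\end{split}
\end{equation}
Here $Z_i,Z_{l,i}$ are copies of $Z$, the $r_{l,i}$ are uniform on $[0,1]$, and $U_l^{l,i},\tilde U_{l-1}^{l,i}$ are copies of $U_l,U_{l-1}$, all independent. This is the scheme of \cite{HJKNW}, and the next lemma is a simple case of the error analysis given there.

\begin{lemma}\label{lem:mlp}
Let $|g|\le B$, let $u$ be the mild solution, and let $A=e^{LT}(B+T|f(0)|)$. Then $\|U_n(t,x)-u(t,x)\|_{L^2}\le e^{8Lt}A2^{-n}$ for all $n,t,x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mlp}]
Let $E_n=\sup_{t,x}e^{-8Lt}\|U_n(t,x)-u(t,x)\|_{L^2}$, so that $E_0\le A$. For $n\ge1$ the expectation of \eqref{eq:mlp} telescopes to the right-hand side of \eqref{eq:mild} with $U_{n-1}$ in place of $u$. The bias is therefore at most $L\int_0^te^{8Ls}E_{n-1}\,ds\le e^{8Lt}E_{n-1}/8$. Adding the standard deviations of the averages gives
\[
E_n\le\tfrac18E_{n-1}+BM^{-n/2}+LT\sum_{l=1}^{n-1}M^{-(n-l)/2}(E_l+E_{l-1}).
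\]
If $E_l\le A2^{-l}$ for all $l<n$, then the right-hand side is at most
\[
\textstyle A2^{-n}\bigl(\frac14+\frac14+3LT\sum_{j\ge1}(2/\sqrt M)^j\bigr)\le A2^{-n}\bigl(\frac12+12LT/\sqrt M\bigr)\le A2^{-n}.
\]
Induction completes the proof.
\end{proof}

\subsection{A stable recursion with uniform accuracy}

\begin{proposition}\label{prop:mlp}
There is $C$ with the following property. Let $d\in\N$, $B\ge1$, $\eps\in(0,1]$, $Q=2dB/\eps$, $D=[0,T]\times[0,1]^d$, let $g\colon\R^d\to[-B,B]$ be $B$-Lipschitz, and let $u$ be the mild solution. Then there are positive integers $n\le C\ln Q$ and $J\le Q^C$, vectors $Y_1,\dots,Y_J\in\R^d$ and $b\in\R^J$, and matrices $A_0,\dots,A_{n-1}\in\R^{J\times J}$ and $a\in\R^{1\times J}$ with
\[
\|Y_i\|\le Q^C,\qquad\|b\|\le|f(0)|,\qquad\|A_j\|\le2,\qquad\|a\|\le1,
\]
such that the functions $V_1,\dots,V_n\colon D\to\R^J$ given by
\begin{equation}\label{eq:rec}
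V_1=A_0\bigl(g(x+\sqrt t\,Y_i)\bigr)_{i\le J}+tb,\qquad V_{j+1}=V_j+tA_jf(V_j)
\end{equation}
satisfy $\|V_j\|\le Q^C$ and $|aV_n-u|\le\eps$ on $D$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
It suffices to obtain the error $7\eps$. By Lemma~\ref{lem:mlp} we can choose $1\le n\le C\ln Q$ with $|\E U_n-u|\le\eps$.

\emph{Step 1: $U_n$ has the form \eqref{eq:rec}.} Unfold \eqref{eq:mlp} into a tree. Let $J_n$ count its nodes and its evaluations of $g$. Then $J_0=1$ and $J_n\le1+M^n+\sum_{l=1}^{n-1}M^{n-l}(J_l+J_{l-1})$, so induction gives $J_n\le(4M)^n\le Q^C$.

A node $\alpha$ is a copy of some $U_{n_\alpha}$, evaluated at $(tq_\alpha,x+\sqrt tX_\alpha)$, where $q_\alpha\in[0,1]$ and $X_\alpha$ are random and do not depend on $(t,x)$. Indeed, the root has $(q,X)=(1,0)$, and the children of a node with $(q,X)$ have $(qr,X+\sqrt{2q(1-r)}\,Z)$ with new copies of $r$ and $Z$. The node evaluates $g$ at points $x+\sqrt t\,Y$ with $Y=X+\sqrt{2q}\,Z$. The conditional variances add up to $2$, so each $Y$ is distributed as $\sqrt2\,Z$.

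We index rows by nodes. If $n_\alpha\ge1$, then row $\alpha$ of $A_0$ averages the evaluations of $g$ made by $\alpha$, and $b_\alpha=q_\alpha f(0)$. If $1\le j<n_\alpha$, then row $\alpha$ of $A_j$ has the entries $\pm q_\alpha M^{-(n_\alpha-j)}$ at the $2M^{n_\alpha-j}$ children which occur in the term $l=j$ of \eqref{eq:mlp}. All other entries vanish, and we pad with zeros to obtain square matrices. By induction on $j$, the entry $(V_j)_\alpha$ is the value of $\alpha$ with the sum in \eqref{eq:mlp} restricted to $l<j$. The induction uses that this is the full value whenever $n_\alpha\le j$. Hence $U_n$ is the root entry of $V_n$.

\emph{Step 2: bounds.} The recursion \eqref{eq:rec} gives $\|V_j\|\le C^jB\le Q^C$. For $p,p'\in D$ with $\|p-p'\|\le1$ it also gives
\[
|U_n(p)-U_n(p')|\le\Lambda\|p-p'\|^{1/2},\qquad\text{where }\Lambda=C^nB\bigl(1+\max\nolimits_i\|Y_i\|\bigr).
\]
As $\E\|Y_i\|\le\sqrt{2d}$, we have $\E\Lambda\le\Lambda_0$ for a number $\Lambda_0\in[1,Q^C]$.

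\emph{Step 3: averaging.} Let $D_0\subseteq D$ be an $(\eps/\Lambda_0)^2$-net with $\ln|D_0|\le Q^C$, and let $\bar U$ be the mean of $K$ independent copies of $U_n$. Since $|U_n|\le Q^C$, Hoeffding's inequality provides $K\le Q^C$ such that $|\bar U-\E U_n|\le\eps$ on $D_0$ with probability at least $3/4$. By Markov's inequality, each of the following two events also has probability at least $3/4$: the mean of the $K$ copies of $\Lambda$ is at most $4\Lambda_0$, and all vectors $Y_i$ in all copies have norm at most $4KJ_n\sqrt{2d}$.

Fix an outcome in the intersection of the three events. Passing to a nearest point of $D_0$ gives $|\bar U-\E U_n|\le6\eps$ on $D$, and hence $|\bar U-u|\le7\eps$. Arranging the copies block-diagonally shows that $\bar U=aV_n$ has the asserted form.
\end{proof}

\section{ANN approximations for PDEs}\label{sec:pde}

\subsection{Uniform approximation with general activation functions}\label{sec:general}

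\begin{theorem}\label{thm:general}
Every efficient activation overcomes the COD uniformly.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $T,\kappa,f,(u_d)_{d\in\N}$ be as in Theorem~\ref{thm:upper} and let $L>0$ be a Lipschitz constant of $f$. Fix $d$ and $\eps$, and put $D=[0,T]\times[0,1]^d$. In this proof a number is called \emph{polynomial} if it is at most $(2d/\eps)^C$, with $C$ depending only on $\sigma,T,\kappa,f$.

\emph{Step 1: truncation.} Let $\pi$ be the componentwise projection onto $[-\varrho,\varrho]^d$ and let $g=g_d\circ\pi$. For $(t,x)\in D$ and $X=x+\sqrt{2t}\,Z$, the first bound in \eqref{eq:data} gives
\[
\E|g_d(X)-g(X)|\le2\kappa d^\kappa\varrho^{-1}\,\E(1+\|X\|)^{\kappa+1}.
\]
The last expectation is polynomial. By Lemma~\ref{lem:stab}, for a polynomial $\varrho\ge1$ the solution $u$ with initial value $g$ satisfies $|u-u_d|\le\eps$ on $D$. The supremum and the Lipschitz constant of $g$ are polynomial. Proposition~\ref{prop:mlp} therefore provides a recursion \eqref{eq:rec} with $|aV_n-u_d|\le2\eps$ on $D$, where $n\le C\ln(2d/\eps)$ and where $J$, the norms $\|Y_i\|$, and a bound $B_1$ for all $\|V_j\|$ are polynomial.

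\emph{Step 2: the individual stages.} Let $E=[-1,T+1]\times[-B_1-1,B_1+1]^J$. Define $F_0$ on $D$ and $F_1,\dots,F_{n-1}$ on $E$ by
\[
F_0(t,x)=(t,V_1(t,x)),\qquad F_j(t,V)=(t,V+tA_jf(V)).
\]
We claim that, whenever $1/\delta$ is polynomial, each of these maps is within $\delta$ of an ANN of polynomial size. Indeed, they factor as
\begin{gather*}
(t,x)\mapsto(t,\sqrt t,x)\mapsto\bigl(t,(\pi(x+\sqrt tY_i))_i\bigr)\mapsto\bigl(t,(g_d(\pi(x+\sqrt tY_i)))_i\bigr)\mapsto F_0(t,x),\\
(t,V)\mapsto(t,V,f(V))\mapsto\bigl(t,V,(t+f(V))^2,(t-f(V))^2\bigr)\mapsto F_j(t,V),
\end{gather*}
where the squares are componentwise and the last arrows are affine. The factor containing the square root receives an exact input. Every other factor has a polynomial bound and a polynomial Lipschitz constant on the $1$-neighbourhood of its exact inputs. As there are at most four factors, it suffices to approximate each of them there with an accuracy whose reciprocal is polynomial. Each component of a factor is an affine function, a univariate function of an affine function, or $g_d$ on $[-\varrho-1,\varrho+1]^d$. Item~\ref{it:uni} of Lemma~\ref{lem:calc} and \eqref{eq:G} approximate the components, and item~\ref{it:par} assembles them. This proves the claim.

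\emph{Step 3: propagation of errors.} Compose the ANNs from Step~2, and let $(\hat t_j,\hat V_j)$ be the resulting approximation of $(t,V_j)$. Put $e_j=\|\hat V_j-V_j\|$. As long as the approximations stay in $E$, we have $|\hat t_j-t|\le j\delta$, $e_1\le\delta$, and
\[
e_{j+1}\le\bigl(1+2L(T+1)\bigr)e_j+2j\delta\,(|f(0)|+LB_1)+\delta .
\]
Since $n\le C\ln(2d/\eps)$, all these errors are at most $B_2\delta$ for a polynomial $B_2\ge1$ which does not depend on $\delta$. Take $\delta=\eps/B_2$. By induction the approximations then stay in $E$, and $|a\hat V_n-u_d|\le3\eps$ on $D$. The ANN $a\hat V_n$ has polynomial size. Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\subsection{One-dimensional approximation results}

\begin{lemma}\label{lem:square}
Let $\varphi\colon I\to\R$ satisfy the assumptions imposed on $\sigma|_I$ in Theorem~\ref{thm:upper}. Then there is $C$ such that for every $\delta\in(0,1]$ there are $N\le(2/\delta)^C$, affine maps $z_1,\dots,z_N\colon[-1,1]\to I$, and $c_0,\dots,c_N\in\R$ with
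\[
\sum_{j=1}^N|c_j|\le\frac C\delta
\qquad\text{and}\qquad
\sup_{|x|\le1}\Bigl|c_0+\sum_{j=1}^Nc_j\varphi(z_j(x))-x^2\Bigr|\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
The function $\varphi$ is bounded and measurable. Let $\varphi_h^+(z)$ and $\varphi_h^-(z)$ be its supremum and infimum on $I\cap(z-h,z+h)$. These functions are semicontinuous. For some $\gamma>0$ and all $h\in(0,1/2]$,
\begin{equation}\label{eq:avg}
\textstyle\int_I(\varphi_h^+-\varphi_h^-)\le C|\ln h|^{-\gamma}.
\end{equation}
This is immediate under \eqref{eq:logH}. In the case of bounded variation, the integral is at most $2h$ times the total variation.

There is a smooth probability density $\varrho$, compactly supported in the interior of $I$, with $\int\varphi\varrho''\ne0$. Otherwise $\varphi''=0$ in the sense of distributions, because such densities span the test functions, and $\varphi$ would be affine almost everywhere. Let $\xi$ have density $\varrho$, and let $r>0$ be so small that $\operatorname{supp}\varrho+[-r,r]$ lies in the interior of $I$. Then $\psi(y)=\E\varphi(\xi+y)$ is smooth on $[-r,r]$, and $\psi''(0)\neq0$.

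Put $h=\exp(-\delta^{-2/\gamma})$. Choose at most $2r/h+2$ points $y_i\in[-r,r]$ such that every $y\in[-r,r]$ satisfies $|y-y_i|<h$ for some $i$. By Hoeffding's inequality there are $m\le C\delta^{-4-2/\gamma}$ samples $\xi_1,\dots,\xi_m\in\operatorname{supp}\varrho$ for which the empirical means of all the variables $\varphi_h^\pm(\xi+y_i)$ are within $\delta^2$ of their expectations. If $|y-y_i|<h$, then
\[
\varphi_h^-(\xi+y_i)\le\varphi(\xi+y)\le\varphi_h^+(\xi+y_i),
\]
and by \eqref{eq:avg} the expectations of the two bounds differ by at most $C\delta^2$. Hence $\hat\psi(y)=\frac1m\sum_j\varphi(\xi_j+y)$ satisfies $|\hat\psi-\psi|\le C\delta^2$ on all of $[-r,r]$. With $s=r\sqrt\delta$, Taylor's formula gives for $|x|\le1$ that
\[
\Bigl|\frac{\hat\psi(sx)+\hat\psi(-sx)-2\psi(0)}{s^2\psi''(0)}-x^2\Bigr|\le C\bigl(s^2+\delta^2s^{-2}\bigr)\le C\delta .
\]
Replacing $\delta$ by a constant multiple of $\delta$ proves the lemma.
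\end{proof}

\begin{lemma}\label{lem:relu}
Let $\sigma\colon\R\to\R$, and assume that there is $C$ such that for every $\delta\in(0,1]$ some ANN of size at most $(2/\delta)^C$ is within $\delta$ of $x^2$ on $[-1,1]$. Then \ref{E1} holds for some $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
We use the Newton--Schulz iteration $s_0=x$, $s_{j+1}=s_j(3-s_j^2)/2$ for the sign function. It is odd and preserves $(0,1]$. For $x\in(0,1]$,
\[
\frac{1-s_{j+1}}{s_{j+1}}=\frac{1-s_j}{s_j}\cdot\frac{2-s_j-s_j^2}{3-s_j^2}\le\frac23\cdot\frac{1-s_j}{s_j}.
\]
Thus $\bigl||x|-xs_n\bigr|\le(2/3)^n$ on $[-1,1]$. Let $n$ be minimal with $(2/3)^n\le\delta$. Then $(x+xs_n)/2$ is within $\delta/2$ of $\max\{x,0\}$. It is obtained from $(x,x)$ by $2n+1$ applications of the maps
\[
(x,s)\mapsto(x,s,s^2),\qquad(x,s,p)\mapsto(x,s(3-p)/2),\qquad(x,s)\mapsto(x+xs)/2,
\]
and all intermediate values lie in $[-1,1]$.

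These maps are $4$-Lipschitz for arguments in $[-2,2]$. By the formula $4yz=(y+z)^2-(y-z)^2$, used also with $z=1$, their components are linear combinations of squares of affine functions. After rescaling, we replace all squares by one and the same ANN, so that each map is approximated within $\delta'=4^{-2n-2}\delta$ for arguments in $[-2,2]$. The error after $j\le2n+1$ maps is at most $4^j\delta'\le\delta/2$, which also keeps the arguments in $[-2,2]$. Since $1/\delta'\le(2/\delta)^C$, the size is as required.
\end{proof}

The next lemma uses signal restoration in the manner of von Neumann \cite{vN}. It and Lemma~\ref{lem:skip} rely on the theorem of \cite{LLPS}: if $\sigma$ is continuous and not a polynomial, then ANNs with one hidden layer are dense in $C(K,\R)$ for every compact $K\subseteq\R^m$.

\begin{lemma}\label{lem:carry}
Let $\sigma\in C(\R,\R)$ be non-polynomial and satisfy \ref{E1}. Then $\sigma$ is efficient.
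\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:carry}]
Let $\pi(y)=\max\{y,0\}-\max\{y-1,0\}$. Fix an ANN $\beta$ with one hidden layer which is within $\frac14$ of $\pi(2y-\frac12)$ on $[-\frac14,\frac54]$. It maps each of $[-\frac14,\frac14]$, $[\frac34,\frac54]$, and $[-\frac14,\frac54]$ into itself. Let $m=\lceil4/\delta\rceil$. By \ref{E1} there is an ANN $\hat\pi$ of size at most $(2/\delta)^C$ which is within $1/m$ of $\pi$ on $[-m,m]$. Let $H_0$ be its number of hidden layers.

For $v\in[0,1]$ we have $v=\frac1m\sum_{i=0}^{m-1}\pi(mv-i)$, and at most one summand is different from $0$ and $1$. For $j\ge0$ consider
\[
\frac1m\sum_{i=0}^{m-1}\hat\pi\Bigl(2\beta^{\circ j}\bigl(\hat\pi(mv-i)\bigr)-\tfrac12\Bigr).
\]
Its $i$th summand is within $1/m$ of $\pi(mv-i)$ if this number is $0$ or $1$, and within $1+1/m$ otherwise. The whole expression is thus within $2/m$ of $v$. It is an ANN with $2H_0+j$ hidden layers and width at most $(2/\delta)^C$. The substitution $x=2v-1$ gives \ref{E2}.
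\end{proof}

\begin{lemma}\label{lem:skip}
Let $\sigma\in C(\R,\R)$ be bounded and non-constant. Then there is $C$ such that for every $n\in\N$ some ANN with skip connections of size at most $Cn$ is within $2^{-n}$ of $|x|$ on $[-1,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:skip}]
Fix an ANN $h$ with one hidden layer of $\sigma$-neurons such that $|h(v)-v|\le\frac1{20}$ for $|v|\le10$. Since $\sigma$ is bounded, $|h|\le M$ on $\R$ for some $M$. Let $\pi$ be the projection onto $[-4,4]$. Let $p_-,p_0,p_+$ be a continuous partition of unity on $\R$ with $p_0(s)=0$ for $|s|\ge\frac72$ and $p_\pm(s)=0$ for $\pm s\le3$. Put
\begin{align*}
S(s,w)&=p_0(s)\pi(2w)+4p_+(s)-4p_-(s),\\
G(s,w_+,w_-)&=p_0(s)\min\{w_+,w_-\}+p_+(s)w_++p_-(s)w_- .
\end{align*}
Fix ANNs $\hat S,\hat G$ with one hidden layer which are within $\frac1{10}$ of $S,G$ for $|s|\le5$ and $|w|,|w_\pm|\le M$. Let $s_0=x$, $y_0=0$, and
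\[
s_{j+1}=\hat S\bigl(s_j,h(2^jx)\bigr),\qquad
y_{j+1}=y_j-2^{-j}\hat G\bigl(s_j,h(2^j(y_j-x)),h(2^j(y_j+x))\bigr).
\]
With skip connections, each step takes two hidden layers of bounded width.

We show by induction that $|s_j-\pi(2^jx)|\le\frac14$ and $\bigl|y_j-|x|\bigr|\le2^{-j}$. This is clear for $j=0$. If $p_0(s_j)>0$, then $|2^jx|<\frac{15}4$, so all three arguments of $h$ lie in $[-10,10]$. If $p_\pm(s_j)>0$, then $\pm2^jx>\frac{11}4$, so $\pi(2^{j+1}x)=\pm4$ and $2^j(y_j\mp x)=2^j(y_j-|x|)\in[-1,1]$. At the arguments above, $S$ is consequently within $\frac1{10}$ of $\pi(2^{j+1}x)$, and $G$ is within $\frac1{20}$ of $2^j(y_j-|x|)$. Adding the errors of $\hat S$ and $\hat G$ gives both bounds for $j+1$.
\end{proof}

\subsection{Uniform approximation with specific classes of activation functions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:square} with $\varphi=\sigma|_I$ and Lemma~\ref{lem:relu} give \ref{E1}. Since $4x=(x+1)^2-(x-1)^2$, Lemma~\ref{lem:square} also gives an ANN with one hidden layer and size at most $(2H/\delta)^C$ which is within $\delta/H$ of the identity on $[-2,2]$. Its $H$-fold composition satisfies \ref{E2}. Hence $\sigma$ is efficient, and Theorem~\ref{thm:general} applies.
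\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Suppose that $\sigma$ overcomes the COD uniformly. Take $T=1$, $f(v)=v$, and $g_d=1$, so that $u_d(t,x)=e^t$. Setting $d=1$ and $x=0$ shows that the criterion holds with $\varphi=\exp$.

Conversely, let the criterion hold with some $\varphi$. Then $\sigma$ is not affine, since otherwise all realizations would be affine. If $\sigma$ is a polynomial, Theorem~\ref{thm:upper} applies. Otherwise apply Lemma~\ref{lem:square} to $\varphi$, and replace every occurrence of $\varphi$ by one ANN of accuracy $\delta^2$. The result has size at most $(2/\delta)^C$ and is within $C\delta$ of $x^2$ on $[-1,1]$. By Lemmas~\ref{lem:relu} and~\ref{lem:carry}, $\sigma$ is efficient. Theorem~\ref{thm:general} now proves item~\ref{it:iff}.

With skip connections, \ref{E2} is trivial, and \ref{E1} follows from Lemma~\ref{lem:skip} and $\max\{x,0\}=(x+|x|)/2$. Theorem~\ref{thm:general} therefore also proves item~\ref{it:skip}.
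\end{proof}

\section{Lower bounds for ANN approximations}\label{sec:low}

We write $\osc_KF=\sup_KF-\inf_KF$ and $s_+=\max\{s,0\}$.

\subsection{Functions which realize all sign patterns}

\begin{lemma}\label{lem:pattern}
Let $t\ge100$ be an integer and let $R=2^t$. Then there is an $R^6$-Lipschitz function $r\colon\R\to[-1,1]$, vanishing on $\Z$ and outside $[-R,R]$, with the following property. Let $1\le N\le t$, let $z_1,\dots,z_N\colon[0,1]\to[-R,R]$ be affine with slopes of absolute value at least $R^{-2}$, and let $s_1,\dots,s_N\in\{-1,1\}$ satisfy
\begin{equation}\label{eq:sep}
\min\nolimits_{[0,1]}|z_i-z_j|\ge1/R\qquad\text{whenever }s_i\ne s_j .
\end{equation}
Then there is $x\in[0,1]$ with $r(z_i(x))=s_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Let $h=R^{-5}$ and call the intervals $[mh,(m+1)h)$, $m\in\Z$, cells. With independent uniform signs $(\xi_m)_{m\in\Z}$ put
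\[
r(z)=\xi_{\lfloor z/h\rfloor}\min\{1,R^6\dist(z,h\Z)\}\quad\text{for }|z|\le R,
\]
and $r(z)=0$ otherwise. Only the last property requires proof.

Fix a configuration $(z_i,s_i)_{i\le N}$ as in the statement. We choose points $x_1,\dots,x_{R^2}\in[0,1]$ one after another such that $\dist(z_i(x_l),h\Z)\ge2R^{-6}$ for all $i,l$, and such that no cell contains both $z_i(x_l)$ and $z_j(x_{l'})$ with $l\ne l'$. For each $i$, the first requirement excludes a set of measure at most $12/R$. The points already chosen occupy at most $NR^2$ cells, so the second requirement excludes measure at most $N\cdot NR^2\cdot hR^2=N^2/R$. As $12t+t^2<R$, the choice is possible.

The events $\{r(z_i(x_l))=s_i\text{ for all }i\}$, $l\le R^2$, are independent. By \eqref{eq:sep}, points in the same cell are assigned the same sign. Each event hence has probability at least $2^{-N}\ge1/R$, and the probability that none occurs is at most $e^{-R}$.

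Put two configurations into the same class if they have the same $N$ and the same signs, and if their corresponding values $z_i(0)$ and $z_i(1)$ lie in the same half-open intervals of the grid $R^{-6}\Z$. There are at most $t2^t(2R^7+1)^{2t}\le2^{17t^2}<e^R$ classes. Choose one configuration from each class. For some realization of $r$, each chosen configuration has a successful point $x_l$. The functions $z_i$ of any other configuration in the class differ by at most $R^{-6}$. Their values at $x_l$ thus lie in the same cells, at distance at least $R^{-6}$ from $h\Z$, and the same point is successful for them.
\end{proof}

\subsection{Construction of the activation function}

\begin{setting}\label{set}
Let $\theta=4/5$ and $\theta^\infty=0$. Let $(t_k)_{k\ge0}$ be integers with $t_0\ge100$ and $t_{k+1}\ge16t_k$, let $R_k=2^{t_k}$, and let $r_k$ be the function from Lemma~\ref{lem:pattern} for $t=t_k$. For $s\ge0$ let
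\[
m(s)=\min\{k\ge0\colon s\le R_k\},\qquad n(s)=\min\{k\ge0\colon s\ge1/R_k\},
\]
with $n(0)=\infty$. For $z\in\R$ let
\[
\rho_k(z)=\sum_{l<k}\theta^lr_l(z),\qquad
\rho(z)=\sum_{l=0}^\infty\theta^lr_l(z),\qquad
\sigma(z)=\theta^{-m(|z|)}\rho(z).
\]
\end{setting}

We assume Setting~\ref{set} from now on. The factor $\theta^{-m(|z|)}$ keeps $\sigma$ from decaying at infinity, so that large weights bring no advantage. Since $\sum_{l<k}R_l^7\le R_k^{1/2}$ and $t_k\ge100\cdot16^k$, we have for all $k\ge1$ that
\begin{equation}\label{eq:small}
\frac{100\,t_k}{R_k}\sum_{l<k}R_l^7\le\theta^k,\qquad
73\,t_k^7\le R_k^{1/2},\qquad
R_k^{-1/2}\le\frac{\theta^k}{50}.
\end{equation}

\begin{lemma}\label{lem:mod}
It holds that $|\sigma|\le5$, and for all $y,z\in[-S,S]$ with $|y-z|\le s$ it holds that
\[
|\sigma(y)-\sigma(z)|\le14\,\theta^{(n(s)-m(S))_+}.
\]
In particular, $\sigma$ is continuous.
\end{lemma}

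\begin{proof}[Proof of Lemma~\ref{lem:mod}]
Write $\sigma=\sum_l\sigma_l$ with $\sigma_l(z)=\theta^{l-m(|z|)}r_l(z)$. We have $r_l(z)=0$ for $l<m(|z|)$, whence $|\sigma|\le1/(1-\theta)=5$. The factor $\theta^{l-m(|z|)}$ is at most $1$ where $r_l\neq0$, and it changes only at integers, where $r_l$ vanishes. Hence $\sigma_l$ is $R_l^6$-Lipschitz.

The claim is clear if $n(s)\le m(S)$ or $s=0$. Otherwise let $k=n(s)-1\ge m(S)$, so that $s<1/R_k$. By \eqref{eq:small},
\[
|\sigma(y)-\sigma(z)|\le\frac1{R_k}\sum_{l<k}R_l^6+2\sum_{l\ge k}\theta^{l-m(S)}\le11\,\theta^{k-m(S)}\le14\,\theta^{n(s)-m(S)}.\qedhere
\]
\end{proof}

\subsection{Images of convex sets under one hidden layer}

The next lemma states that, along a segment, the outputs of the neurons can be prescribed simultaneously. The only constraints are that slowly moving neurons vary little and that almost coinciding neurons have almost equal outputs.

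\begin{lemma}\label{lem:fill}
Let $k\ge1$, $1\le N\le t_k$, and $z_i(x)=a_ix+b_i$ with $a_i\ne0$ for $i\le N$. Let $d_{ij}=\min_{[0,1]}|z_i-z_j|$, and assume for all $i,j$ and $x\in[0,1]$ that
\begin{equation}\label{eq:good}
\dist\bigl(z_i(x),\{\pm R_l\colon l\ge0\}\bigr)\ge|a_i|
\qquad\text{and}\qquad
|z_i(x)-z_j(x)|\le2d_{ij}.
\end{equation}
Let $m_i=m(|b_i|)$ and $k_i=\max\{k,m_i,n(|a_i|)\}$. Then there is $c\in\R^N$ such that for every $w\in\R^N$ with
\begin{equation}\label{eq:w}
|w_i|\le\theta^{k_i}\ \text{ for all }i,\qquad
|w_i-w_j|\le\theta^{n(d_{ij})}\ \text{ whenever }m_i=m_j,
\end{equation}
there is $x\in[0,1]$ with $\rho(z_i(x))=c_i+w_i$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
By \eqref{eq:good}, $m(|z_i(x)|)=m_i$ on $[0,1]$. Thus $|a_i|\le2R_{m_i}$, and $r_l\circ z_i=0$ on $[0,1]$ for $l<m_i$. Let $\chi_l(a)=1$ for $l<k$ and $\chi_l(a)=(1-R_l|a|)_+$ for $l\ge k$, and define
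\[
c_i=\sum_{l\ge0}\theta^l\chi_l(a_i)\,r_l(b_i).
\]
The terms with $l\ge k_i$ vanish. Let $w$ satisfy \eqref{eq:w}. Starting from $x_k=0$, we construct points $x_{\nu+1}\in[x_\nu,x_\nu+1/R_\nu]\subseteq[0,1]$, $\nu\ge k$, such that the residuals $e_i^\nu=c_i+w_i-\rho_\nu(z_i(x_\nu))$ satisfy
\begin{equation}\label{eq:inv}
|e_i^\nu|\le4\theta^\nu\qquad\text{whenever }\nu\ge k_i .
\end{equation}
Then $x=\lim x_\nu$ has the required property, because $\rho_\nu\to\rho$ uniformly.

\emph{Step 1: \eqref{eq:inv} holds for $\nu=k_i$, however the points are chosen.} If $k_i=k$, then $c_i=\rho_k(z_i(x_k))$. If $k_i=m_i$, then $c_i$ and $\rho_{k_i}\circ z_i$ vanish. In both cases $e_i^{k_i}=w_i$. In the remaining case $k_i=n(|a_i|)\ge2$, so $|a_i|<1/R_{k_i-1}$. For all $x\in[0,1]$ we have
\[
|\chi_l(a_i)r_l(b_i)-r_l(z_i(x))|\le\min\{2,\,2R_l^6|a_i|\}.
\]
We use the first bound for $l=k_i-1$, and the second together with \eqref{eq:small} for $l<k_i-1$. This gives $|e_i^{k_i}|\le\theta^{k_i}+\frac{21}{10}\theta^{k_i-1}\le4\theta^{k_i}$.

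\emph{Step 2: clusters.} Suppose that $x_\nu$ has been chosen and that \eqref{eq:inv} holds for $\nu$. Call $i$ active if $k_i\le\nu$. Link two active indices if $d_{ij}<1/R_\nu$, and call the connected components clusters. Active indices have $|a_i|\ge1/R_\nu$. By the first condition in \eqref{eq:good}, linked indices therefore have $m_i=m_j$.

Let $i,j$ belong to one cluster. Then $m_i=m_j$, and the second condition in \eqref{eq:good} gives
\[
\max\nolimits_{[0,1]}|z_i-z_j|\le2N/R_\nu<1/R_{\nu-1}.
\]
Consequently $n(d_{ij})\ge\nu$, $|b_i-b_j|\le2N/R_\nu$, and $|a_i-a_j|\le4N/R_\nu$. Only terms with $l<\nu$ occur in $c_i$, $c_j$, and $\rho_\nu$. The Lipschitz bounds for $r_l$ and $\chi_l$, together with \eqref{eq:w} and \eqref{eq:small}, hence give
\begin{equation}\label{eq:cluster}
|e_i^\nu-e_j^\nu|\le\theta^\nu+\frac{8N}{R_\nu}\sum_{l<\nu}R_l^6\le2\theta^\nu .
\end{equation}

\emph{Step 3: the next point.} Choose one index in each cluster. Give all members of the cluster the sign $s_i=1$ if the residual of the chosen index is non-negative, and $s_i=-1$ otherwise. By \eqref{eq:inv} and \eqref{eq:cluster}, $s_ie_i^\nu\in[-2\theta^\nu,4\theta^\nu]$. Thus $|e_i^\nu-s_i\theta^\nu|\le3\theta^\nu$ for all active $i$.

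The maps $[0,1]\ni y\mapsto z_i(x_\nu+y/R_\nu)$ with $i$ active take values in $[-R_\nu,R_\nu]$, have slopes of absolute value at least $R_\nu^{-2}$, and satisfy \eqref{eq:sep}. Lemma~\ref{lem:pattern} provides $x_{\nu+1}\in[x_\nu,x_\nu+1/R_\nu]$ with $r_\nu(z_i(x_{\nu+1}))=s_i$ for all active $i$. If no index is active, we take $x_{\nu+1}=x_\nu$. By \eqref{eq:small},
\[
|\rho_\nu(z_i(x_{\nu+1}))-\rho_\nu(z_i(x_\nu))|\le\sum_{m_i\le l<\nu}\frac{R_l^6|a_i|}{R_\nu}\le\frac2{R_\nu}\sum_{l<\nu}R_l^7\le\frac{\theta^\nu}{10}.
\]
Therefore $|e_i^{\nu+1}|\le\frac{31}{10}\theta^\nu\le4\theta^{\nu+1}$ for all active $i$. Together with Step~1, this proves \eqref{eq:inv} for $\nu+1$.
\end{proof}

The case $N=k=1$, $z_1(x)=x$ shows that $\sigma$ is not constant. Next we find a suitable segment in any convex set.

\begin{lemma}\label{lem:segment}
Let $K\subseteq\R^N$ be non-empty, compact, and convex, let $\lambda\in(0,1]$, let $K'\subseteq K$ be a translate of $\lambda K$, and let $\Lambda=73N^7/\lambda$. Then there is an affine map $z\colon[0,1]\to K'$ whose components $z_i(x)=a_ix+b_i$ satisfy \eqref{eq:good}, and such that each of the functionals $\ell(y)=y_i$ and $\ell(y)=y_i-y_j$ satisfies
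\begin{equation}\label{eq:compare}
\osc_K\ell\le\Lambda\osc_{[0,1]}(\ell\circ z)
\qquad\text{and}\qquad
\max\nolimits_K|\ell|\le\Lambda\min\nolimits_{[0,1]}|\ell\circ z| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
It suffices to consider differences with $i<j$, which leaves $Q\le N^2$ functionals. For each of them choose $v_\ell\in K'-K'$ with $\ell(v_\ell)=\lambda\osc_K\ell$. Let $v=Q^{-1}\sum_\ell\tau_\ell v_\ell\in K'-K'$, where the $\tau_\ell$ are independent and uniform on $[-1,1]$. Conditioning on all variables but $\tau_\ell$ shows that $|\ell(v)|<\lambda\osc_K\ell/(2Q^2)$ has probability at most $1/(2Q)$. Hence $K'$ contains a segment on which every $\ell$ has oscillation at least $\lambda\osc_K\ell/(2N^4)$.

The non-constant functionals have at most $Q$ zeros on this segment. Take a subsegment of relative length $1/(Q+1)$ with no such zero in its interior, and pass to its middle third. There, and on all further subsegments, every $\ell$ satisfies $\osc\ell\le\min|\ell|$ and hence $\max|\ell|\le2\min|\ell|$. This gives the second condition in \eqref{eq:good}.

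It also shows that each non-constant coordinate now takes at most one of the values $\pm R_l$. Take a subsegment of relative length $1/(N+1)$ with no such point in its interior, and let $z$ parametrize its middle third. Then the first condition in \eqref{eq:good} holds.

We have shortened the segment by a factor of at most $36N^3$, so $\osc_K\ell\le72N^7\lambda^{-1}\osc(\ell\circ z)$. Finally, the segment lies in $K$, and therefore
\[
\max\nolimits_K|\ell|\le\min|\ell\circ z|+\osc_K\ell\le(1+72N^7/\lambda)\min|\ell\circ z| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:layer}
Let $k\ge1$, $1\le N\le t_k$, $\lambda\in[R_k^{-1/2},1]$, and $\eta=\theta^k/50$. Let $K\subseteq\R^N$ be non-empty, compact, and convex, and let $K'\subseteq K$ be a translate of $\lambda K$. Then $\sigma(K')$ contains a translate of $\eta\conv\sigma(K)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
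Let $A_i=\osc_Ky_i$, $S_i=\max_K|y_i|$, $S_{ij}=\max\{S_i,S_j\}$, and $D_{ij}=\max_K|y_i-y_j|$. Fix $y^0\in K$ and let $V=\conv\sigma(K)-\sigma(y^0)$. By Lemma~\ref{lem:mod} and convexity, every $v\in V$ satisfies
\begin{equation}\label{eq:V}
|v_i|\le14\,\theta^{(n(A_i)-m(S_i))_+},\qquad
|v_i-v_j|\le28\,\theta^{(n(D_{ij})-m(S_{ij}))_+}.
\end{equation}

Take $z$ from Lemma~\ref{lem:segment}, and note that $\Lambda\le R_k$ by \eqref{eq:small}. If $a_i=0$, then $A_i=0$ by \eqref{eq:compare}, so $v_i=0$ on $V$ and $\sigma\circ z_i$ is constant. We may discard these coordinates, and there is nothing to prove if none remains. For the others we use the notation of Lemma~\ref{lem:fill}. From \eqref{eq:compare} and $R_kR_l\le R_{\max\{k,l\}+1}$ we obtain
\begin{gather*}
m(S_i)\le m_i+k+1,\\
n(|a_i|)\le\max\{n(A_i),k\}+1,\qquad n(d_{ij})\le\max\{n(D_{ij}),k\}+1 .
\end{gather*}
Consequently,
\begin{align*}
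k_i-m_i&\le(n(A_i)-m(S_i))_++k+2,\\
n(d_{ij})-m_i&\le(n(D_{ij})-m(S_{ij}))_++k+2\qquad\text{whenever }m_i=m_j .
\end{align*}
Since $28\eta\le\theta^{k+2}$, these inequalities and \eqref{eq:V} show that $w_i=\theta^{m_i}\eta v_i$ satisfies \eqref{eq:w} for every $v\in V$. Lemma~\ref{lem:fill} provides $x\in[0,1]$ with $\sigma(z_i(x))=\theta^{-m_i}c_i+\eta v_i$ for all $i$. As $z(x)\in K'$ and $c$ does not depend on $v$, the set $\sigma(K')$ contains a translate of $\eta V$.
\end{proof}

\subsection{Lower bounds for ANNs of arbitrary depth}

The ratio $\eta$ in Proposition~\ref{prop:layer} does not depend on $\lambda$, and by \eqref{eq:small} it is again an admissible value of $\lambda$. This is why the depth does not enter the next result.

\begin{theorem}\label{thm:osc}
Let $k\ge1$, let $\Phi$ be an ANN with one input, one output, at least one hidden layer, and width at most $t_k$, and let $J\subseteq[0,1]$ be a compact interval of length at least $R_k^{-1/2}$. Then
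\[
\osc_J\cR\Phi\ge\frac{\theta^k}{50}\,\osc_{[0,1]}\cR\Phi .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Let $\Phi=((W_1,B_1),\dots,(W_L,B_L))$, where $L\ge2$. Define
\begin{align*}
Z_1(x)&=W_1x+B_1,& Z_{j+1}&=W_{j+1}\sigma(Z_j)+B_{j+1},\\
K_1&=Z_1([0,1]),& K_{j+1}&=W_{j+1}\conv\sigma(K_j)+B_{j+1}.
\end{align*}
The sets $K_j$ are compact and convex, and $Z_j([0,1])\subseteq K_j$. We claim that $Z_j(J)$ contains a translate of $\lambda_jK_j$, where $\lambda_1=|J|$ and $\lambda_j=\theta^k/50$ for $j\ge2$. This is clear for $j=1$. If it holds for some $j<L$, then the translate lies in $K_j$. By Proposition~\ref{prop:layer}, $\sigma(Z_j(J))$ contains a translate of $\lambda_{j+1}\conv\sigma(K_j)$. Applying the next affine map proves the claim for $j+1$. Since $Z_L=\cR\Phi$, the case $j=L$ is the assertion.
\end{proof}

\begin{corollary}\label{cor:error}
Let $\varphi\colon[0,1]\to\R$ be Lipschitz continuous and not affine. Then there is $c>0$ such that for all sufficiently large $k$, every ANN $\Phi$ of width at most $t_k$ satisfies $\sup_{[0,1]}|\varphi-\cR\Phi|>c\theta^k$.
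\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
ANNs without hidden layers are affine, and $\varphi$ has positive distance from the affine functions. For any other ANN of width at most $t_k$, with error $\eps$, Theorem~\ref{thm:osc} with $J=[0,R_k^{-1/2}]$ gives
\[
\tfrac1{50}\theta^k\bigl(\osc_{[0,1]}\varphi-2\eps\bigr)\le\operatorname{Lip}(\varphi)R_k^{-1/2}+2\eps .
\]
The claim follows because $R_k^{-1/2}\theta^{-k}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b\ge16$ be an integer. The hypothesis on $\omega$, with $b^\gamma=1/\theta$, provides $K_b\in\N$ such that $\omega(2^{-100b^k})\ge\theta^k$ for all $k\ge K_b$. We may take $K_b$ strictly increasing in $b$. Let $b_k$ be the largest $b$ with $K_b\le k$, or $b_k=16$ if there is none. Then $b_k$ is non-decreasing and tends to infinity, and $t_k=100\,b_k^k$ is admissible in Setting~\ref{set}. Let $\sigma$ be the corresponding activation.

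There is $c_0>0$ with $\omega(1/R_k)\ge c_0\theta^k$ for all $k\ge0$. Hence $\omega(h)\ge c_0\theta^{n(h)}$ for all $h\in(0,1]$, and Lemma~\ref{lem:mod} gives item~\ref{it:mod}.

For item~\ref{it:acc}, take $c$ from Corollary~\ref{cor:error}, let $\eps$ be small, and let $k$ be maximal with $c\theta^k\ge\eps$. An ANN with error at most $\eps$ has width greater than $100\,b_k^k$, while $\eps^{-q}\le c^{-q}\theta^{-q(k+1)}$. Since $b_k\to\infty$, the first number exceeds the second for all small $\eps$. By item~\ref{it:iff} of Theorem~\ref{thm:criterion}, $\sigma$ does not overcome the COD uniformly.

In item~\ref{it:dim} we have $u_d(T,x)=\sum_i\varphi(x_i)$ with $\varphi(y)=\E\,\sigma(y+\sqrt{2T}\,Z)$, where $Z$ is a standard normal variable. The function $\varphi$ is bounded, Lipschitz continuous, and real analytic. If it were affine on $[0,1]$, it would equal a constant $c_1$ on $\R$. The Fourier transform of $\sigma-c_1$, multiplied by a Gaussian, would then vanish, and $\sigma$ would be constant. Thus $\varphi$ is not affine on $[0,1]$. If $\Phi$ has error at most $1$ on $[0,1]^d$, then $y\mapsto d^{-1}(\cR\Phi)(y,\dots,y)$ is an ANN of the same width which is within $1/d$ of $\varphi$ on $[0,1]$. Item~\ref{it:acc} therefore gives item~\ref{it:dim}.

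For item~\ref{it:Lp}, let $Z_1,\dots,Z_m$ be independent copies of $Z$ and consider the random ANN
\[
x\mapsto\frac1m\sum_{j=1}^m\sum_{i=1}^d\sigma(x_i+\sqrt{2T}\,Z_j)
\]
of width $md$. For each $x$ it is a mean of independent variables which are bounded by $5d$ and have expectation $u_d(T,x)$. By Hoeffding's inequality, the $p$th absolute moment of its error is at most $(Cd\sqrt{p/m})^p$. We integrate with respect to $\mu$, take $m=\lceil C^2pd^2\eps^{-2}\rceil$, and select a realization.

Finally, given $\Gamma$, choose in Setting~\ref{set} a sequence with $t_k\ge\Gamma(d)$ for all $d\le\theta^{-2k-2}$. For large $d$ let $k$ be maximal with $\theta^k\ge d^{-1/2}$. Then $d\le\theta^{-2k-2}$ and $c\theta^k\ge1/d$, where $c$ is the constant from Corollary~\ref{cor:error} for the corresponding $\varphi$. Restriction to the diagonal, as above, shows that error at most $1$ requires width greater than $t_k\ge\Gamma(d)$. The proof of item~\ref{it:Lp} is unchanged.
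\end{proof}

\begin{remark}
The threshold is also visible from the side of Theorem~\ref{thm:upper}. Let $t_k=100\,b^k$ with a fixed integer $b\ge16$. By Lemma~\ref{lem:mod}, $\sigma$ satisfies \eqref{eq:logH} on every compact interval with $\gamma=\ln(5/4)/\ln b$. By Corollary~\ref{cor:error}, approximating the solution $u_d(t,x)=e^t$ on $[0,1]\times[0,1]^d$ within $\eps$ requires width at least a constant multiple of $\eps^{-1/\gamma}$ for small $\eps$. For these activations the exponent $c$ in Theorem~\ref{thm:upper} is therefore at least $1/\gamma$.
\end{remark}

\end{document}
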